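\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\essup}{ess\,sup}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ARC}{\mathrm{ARC}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\est}{\hat\theta}
\newcommand{\out}{\hat\Theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{-1,+1\}^n}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Sharp Generalization Guarantees via Blockwise\\ Algorithm-dependent Rademacher Complexity}
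\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm-dependent Rademacher complexity (ARC) of Sachs et al.\ bounds the generalization error through the $2^n$ outputs obtained by exchanging training points with ghost points. We determine what can be guaranteed when only a block of $k$ points is exchanged and the complexity is evaluated on that block alone. If this blockwise complexity is at most $r$ and the loss is real-valued with range $b$, then the worst-case generalization error at confidence $1-\delta$ is, up to universal constants and truncation at $b$,
\[
r+\min\{b,\sqrt{k}\,r\}\frac{\log(1/\delta)}{k}+b\sqrt{\frac{\log(1/\delta)}{n}}.
\]
The case $k=n$ is the ARC bound, and $k=1$ is the recently proved optimal bound for uniformly stable algorithms. As consequences, we (i) show that the ARC bound holds with blocks of size $\min\{\log^2(1/\delta),\sqrt{n\log(1/\delta)}\}$, and fails for blocks of smaller order; (ii) obtain bounds in which a conditional expectation given the training sample replaces the essential supremum; and (iii) show that finite fractal dimensions need only be measured on the outputs of individual blocks.
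\end{abstract}

\section{Introduction}

A learning algorithm generalizes when its empirical risk $\hat R(\est,S^n)$ on the training sample is close to its risk $R(\est)$. For large models this cannot be explained by the size of the parameter space \citep{zhang2021}, so the generalization error $\gen=R(\est)-\hat R(\est,S^n)$ has to be related to properties of the algorithm. Candidates include the information that the output carries about the sample \citep{xu2017,steinke2020} and the fractal dimension of the parameters that the algorithm visits \citep{simsekli2020,dupuis2023}.

\citet{sachs2023} proposed the \emph{algorithm-dependent Rademacher complexity} (ARC), which refines a construction of \citet{foster2019}. Each training point is paired with a ghost point, the algorithm is run on all $2^n$ ways of choosing one point per pair, and the ARC is the Rademacher complexity of the resulting outputs. Let $r_n$ be its essential supremum. For losses with range $b$, their central result states that, with probability at least $1-\delta$,
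\begin{equation}\label{eq:arc}
\gen\le 4r_n+b\sqrt{\frac{8\log(2/\delta)}{n}}.
\end{equation}
This leads to fractal dimension bounds that contain no mutual information term.

A second line of work looks at a single exchange. If replacing one training point changes the loss by at most $\beta$ everywhere \citep{bousquet2002}, then with probability at least $1-\delta$,
\begin{equation}\label{eq:stab}
\gen\lesssim\beta\log(2/\delta)+b\sqrt{\frac{\log(2/\delta)}{n}}.
\end{equation}
This was proved by \citet{nguyen2026a}, who removed the last logarithmic factor from the bounds of \citet{feldman2019} and \citet{bousquet2020}. It is optimal \citep{dewasurendra2026,nguyen2026b}.

Each of these bounds asks a lot. The first needs the outputs to form a simple set even across samples that have no point in common. The second allows no large jumps, not even between two outputs. \citet{sachs2023} left the relation between ARC and stability as an open direction.

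A natural compromise is to exchange blocks of $k$ points. Blocks have been used for bounds in expectation by \citet{harutyunyan2021} and by \citet{tuci2025}, whose bound interpolates between stability and Rademacher complexity under a stability assumption. With high probability, the direct approach is to apply \eqref{eq:arc} inside each block, conditional on the remaining data. This leaves a sampling term of order at least $b\sqrt{\log(2/\delta)/k}$, as if there were only $k$ observations. We show that the sampling term of the full sample can be kept, and we find the exact price of using small blocks.

\paragraph{Contributions}
\begin{itemize}[itemsep=0pt,topsep=5pt,leftmargin=*]
\item Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, bounds the generalization error by the \emph{blockwise ARC}, for every block size and every bounded real-valued loss. It makes no stability assumption. Up to constants, \eqref{eq:arc} and \eqref{eq:stab} are its two endpoints. Theorem~\ref{thm:lower} gives a matching lower bound for all $n$, $k$ and $r$, and all $\delta\le e^{-3}$.
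\item In Section~\ref{sec:cons} we identify the smallest blocks for which \eqref{eq:arc} remains true up to constants. Blocks of size $\log^2(4/\delta)$ suffice, whatever the sample size. We also give bounds without an essential supremum, including one with a fast rate.
\item In Section~\ref{sec:app} we strengthen the finite fractal dimension bound of \citet{sachs2023} and relate ARC to stability in both directions. We also exhibit an algorithm for which \eqref{eq:arc} and \eqref{eq:stab} stay bounded away from zero, while our results give the rate $n^{-1/2}$.
\end{itemize}
Our gains are in order of magnitude. At $k=n$ our numerical constants are larger than those in \eqref{eq:arc}. The longer proofs are in the appendix.

\section{Preliminaries}

\paragraph{Setting}
The sample $S^n=(Z_1,\dots,Z_n)$ consists of independent draws from a distribution $\cD$ on $\cZ$. A deterministic algorithm $\cA:\cZ^n\to\Theta$ returns $\est=\cA(S^n)$. For a loss $\ell:\Theta\times\cZ\to\reals$ we write $R(\theta)=\E_{Z\sim\cD}\,\ell(\theta,Z)$ and $\hat R(\theta,S^n)=\frac1n\sum_i\ell(\theta,Z_i)$. All maps are measurable. As is required for \eqref{eq:arc}, we assume that for some $b>0$,
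\[
|\ell(\theta,z)-\ell(\theta,z')|\le b\qquad\text{for all }\theta,z,z'.
\]
In particular $|\gen|\le b$. Throughout, $[n]=\{1,\dots,n\}$, $\delta\in(0,1]$ and
\[
u=\log(4/\delta).
\]

\paragraph{Rademacher complexity}
Let $\eps_1,\eps_2,\dots$ be independent uniform signs. For finite non-empty $F\subseteq\Theta$ and $z=(z_1,\dots,z_m)$, put
\[
\Rad(F,z)=\frac1m\,\E_\eps\max_{\theta\in F}\sum_{i=1}^m\eps_i\ell(\theta,z_i)\ \ge 0.
\]
We use two standard facts. First, if for each $i$ the values $\ell(\theta,z_i)$, $\theta\in F$, lie in an interval of length $t$, then $\Rad(F,z)\le t/2$. Second, for any $\theta,\theta'\in F$,
\begin{equation}\label{eq:khin}
\Big(\sum_{i=1}^m\big(\ell(\theta,z_i)-\ell(\theta',z_i)\big)^2\Big)^{1/2}\le 3m\Rad(F,z).
\end{equation}
This follows from $\max\{x,y\}=\frac12(x+y)+\frac12|x-y|$ and Khintchine's inequality $\E|\sum_i\eps_ix_i|\ge\|x\|_2/\sqrt2$ \citep{szarek1976}.

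\paragraph{Supersamples}
Write $S_+=(Z_1^{+1},\dots,Z_n^{+1})$ for the training sample $S^n$, and let $S_-=(Z_1^{-1},\dots,Z_n^{-1})$ be an independent copy. The pair $U=(S_+,S_-)$ is the supersample. For $\sigma\in\cube$ let $S_\sigma=(Z_1^{\sigma_1},\dots,Z_n^{\sigma_n})$ and $\theta_\sigma=\cA(S_\sigma)$. The exchanged supersample $U_\sigma=(S_\sigma,S_{-\sigma})$ has the same law as $U$. For $I\subseteq[n]$, the vector $\sigma^I$ is $\sigma$ with the signs in $I$ reversed.

\section{Generalization via Blockwise Algorithm-dependent Rademacher Complexity}\label{sec:main}

For a block $J\subseteq[n]$, consider the outputs that can be reached by exchanges inside $J$:
\[
\out_J=\{\theta_\sigma:\ \sigma_i=+1\text{ for all }i\notin J\}.
\]
This set has at most $2^{|J|}$ elements. We evaluate it on the points of the same block, using
\[
\Rad_J(F)=\max\big\{\Rad(F,(Z_i^{+1})_{i\in J}),\ \Rad(F,(Z_i^{-1})_{i\in J})\big\}.
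\]

\begin{definition}
For $k\in[n]$, the \emph{blockwise ARC} is $\ARC_k=\max_{|J|=k}\Rad_J(\out_J)$. We write $r_k=\essup\ARC_k$.
\end{definition}

By the symmetry between $S_+$ and $S_-$, the number $r_n$ is the one in \eqref{eq:arc}. At the other end, a $\beta$-uniformly stable algorithm has $r_1\le\beta/2$.

\begin{theorem}[Main theorem]\label{thm:main}
For every algorithm and every $k\in[n]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R(\est)-\hat R(\est,S^n)\le 32\,r_k+32\min\{b,\,30\sqrt{k}\,r_k\}\frac{u}{k}+36\,b\sqrt{\frac un}.
\end{equation}
\end{theorem}

The middle term is the price of small blocks. For $k=1$ it is at most of order $\beta u$, which gives \eqref{eq:stab}. For $k\ge\sqrt{nu}$ it is absorbed by the last term. No term of \eqref{eq:main} can be improved.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. For all $n$, $k\in[n]$, $b>0$, $r\ge0$ and $\delta\le e^{-3}$, there are a distribution, a loss with values in $[0,b]$ and an algorithm such that $\ARC_k\le r$ for every supersample and, with probability greater than $\delta$,
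\[
R(\est)-\hat R(\est,S^n)\ge c\,\min\Big\{b,\ r+\min\{b,\sqrt k\,r\}\frac uk+b\sqrt{\frac un}\Big\}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. All our upper bounds come from the following inequality on the cube, which we apply to the loss differences $f_i(\sigma)=\ell(\theta_\sigma,Z_i^{-1})-\ell(\theta_\sigma,Z_i^{+1})$.

\begin{lemma}[Key technical lemma]\label{lem:key}
Let $k\in[n]$, $N\ge1$, $\omega,s\ge0$ and $f:\cube\to[-b,b]^n$. Suppose that for every $\sigma$ there are a set $B(\sigma)\subseteq[n]$ of at most $s$ exceptional coordinates and a number $W(\sigma)\ge 0$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|f_i(\sigma)-f_i(\sigma^I)|\le\omega\lceil|I|/k\rceil$ for all $I\subseteq[n]$ and $i\in I\setminus(B(\sigma)\cup B(\sigma^I))$;
\item for every $J$ with $|J|=k$, the set $\{f(\sigma^I):I\subseteq J\}$ is a union of at most $N$ non-empty sets $T$, each satisfying $\E_\eps\max_{x\in T}\sum_{i\in J}\eps_ix_i\le kW(\sigma)$.
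\end{enumerate}
If $\lambda>0$ satisfies $\lambda b\le1/4$ and $\lambda\omega\le k/(16n)$, then for uniform $\sigma$,
\[
\E_\sigma\exp\Big(\sum_{i=1}^n\big(\lambda\sigma_if_i(\sigma)-\lambda^2f_i(\sigma)^2\big)-16\lambda nW(\sigma)\Big)\le 4N\exp\Big(3\lambda bs+\frac{ks}{n}\Big).
\]
\end{lemma}

The proof starts from an idea of \citet{nguyen2026a}. They read $\E\prod_i(1+\lambda\sigma_if_i(\sigma))$ as the expected number of fixed points of a randomly thresholded map, and bound it by counting pairs of fixed points. Their count works for pairs at distance more than $k$, and we use it there. Closer pairs can be numerous in our setting. To control them, we erase the thresholds on a small random set of coordinates. The sum over close pairs then becomes an average, over random blocks, of sums of maximized likelihoods, which can be bounded by Rademacher complexity. Finally, to obtain Theorem~\ref{thm:main} we show that condition (a) follows from a bound on $r_k$, with $\omega=30\sqrt k\,r_k$ and $s=k$.

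\subsection{Consequences}\label{sec:cons}

\paragraph{The critical block size}
Theorems~\ref{thm:main} and~\ref{thm:lower} determine how many points must be exchanged for an inequality of the form \eqref{eq:arc}.

\begin{corollary}\label{cor:crit}
Let $k^*=\min\{u^2,\sqrt{nu}\}$. If $k\ge k^*$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:crit}
\gen\le K\Big(r_k+b\sqrt{u/n}\Big)
\end{equation}
with $K=1000$. Conversely, for every $K\ge1$ there is $\kappa>0$ such that, if $\delta\le e^{-3}$, $u\le\kappa n$ and $k\le\kappa k^*$, then \eqref{eq:crit} fails with probability greater than $\delta$ for some learning problem.
\end{corollary}

\begin{proof}
The middle term of \eqref{eq:main} is at most $960r_k$ if $k\ge u^2$, and at most $32b\sqrt{u/n}$ if $k\ge\sqrt{nu}$. For the converse, take $r=b\sqrt{u/n}$ in Theorem~\ref{thm:lower}. For $\kappa\le1$ the lower bound is at least
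\[
c\,r\min\Big\{\sqrt{\frac nu},\ \frac{\sqrt{nu}}{k},\ \frac{u}{\sqrt k}\Big\}\ge\frac{cr}{\sqrt\kappa}.
\]
This exceeds $2Kr$ when $\kappa$ is small enough.
\end{proof}

\paragraph{Bounds that depend on the sample}
Lemma~\ref{lem:key} also allows us to drop the essential supremum, and to split the outputs of each block into pieces. For an integer $N\ge1$ define
\[
\ARC_{k,N}=\max_{|J|=k}\ \min_{F_1\cup\dots\cup F_N=\out_J}\ \max_{j\le N}\Rad_J(F_j),
\]
where the $F_j$ are non-empty and may coincide. Thus $\ARC_{k,1}=\ARC_k$. Let $\omega_k$ be the supremum of
\[
|\ell(\theta,z)-\ell(\theta,z')-\ell(\theta',z)+\ell(\theta',z')|
\]
over all $z,z'$ and all outputs $\theta,\theta'$ on two samples that differ in at most $k$ positions. Every algorithm has $\omega_k\le2b$.

\begin{theorem}\label{thm:data}
Fix $k\in[n]$ and $N\ge1$, and let $v=\log(4N/\delta)$. With probability at least $1-\delta$,
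\begin{equation}\label{eq:data}
\gen\le32\,\E[\ARC_{k,N}\mid S^n]+16\,\omega_k\frac vk+4b\sqrt{\frac vn}.
\end{equation}
If $\ell$ takes values in $[0,b]$, then also, with probability at least $1-\delta$,
\begin{equation}\label{eq:fast}
R(\est)\le2\hat R(\est,S^n)+43\,\E[\ARC_{k,N}\mid S^n]+\Big(\frac{22\,\omega_k}{k}+\frac{6b}{n}\Big)v.
\end{equation}
\end{theorem}

The pieces may be chosen separately for each block and each supersample. They need not fit together into a partition of $\out_{[n]}$.

\paragraph{Randomization and two-sided bounds}
For a randomized algorithm, the upper bounds hold conditionally on its random seed. Replacing $\ell$ by $-\ell$ changes none of $b$, $\omega_k$ and $\ARC_{k,N}$. Hence \eqref{eq:main} and \eqref{eq:data} bound $|\gen|$ with probability at least $1-2\delta$.

\section{Applications: controlling the blockwise complexity}\label{sec:app}

We first treat fractal dimensions and then stable algorithms. We end with an algorithm that separates our bounds from \eqref{eq:arc} and \eqref{eq:stab}.

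\subsection{Finite fractal dimensions}

Suppose $\Theta$ lies in a metric space. For a finite set $F$ with more than two points, let $\Delta(F)$ be its diameter and $\nabla(F)$ the largest distance from a point of $F$ to its nearest neighbor in $F$. Let $T(F)$ be the least number of subsets, each with at least two points and diameter at most $\nabla(F)$, that cover $F$. If $\nabla(F)<\Delta(F)$, then $F$ is called non-focal, and its finite Minkowski dimension \citep{alonso2015} is
\[
\dim_{\rm fM}(F)=\frac{\log T(F)}{\log(\Delta(F)/\nabla(F))}.
\]

\begin{theorem}\label{thm:fractal}
Let $\ell$ be $L$-Lipschitz in $\theta$. Fix $k\in[n]$ and $h\ge0$, and let $\eta\ge0$ be a measurable function of the supersample. Suppose that, almost surely, each $\out_J$ with $|J|=k$ is contained in a finite non-focal set $F_J$ with
\begin{equation}\label{eq:fractalcond}
\nabla(F_J)\le\eta\qquad\text{and}\qquad\dim_{\rm fM}(F_J)\log\frac{\Delta(F_J)}{\nabla(F_J)}\le h,
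\end{equation}
or, more generally, is covered by at most $e^h$ sets of diameter at most $\eta$. Then, with probability at least $1-\delta$,
\[
\gen\le16L\,\E[\eta\mid S^n]+16\,\omega_k\frac{h+u}{k}+4b\sqrt{\frac{h+u}{n}}.
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:fractalcond} gives a cover by $T(F_J)\le e^h$ sets of diameter at most $\eta$. On each of them, every loss value varies by at most $L\eta$. Hence $\ARC_{k,N}\le L\eta/2$ for $N=\lfloor e^h\rfloor$, and \eqref{eq:data} applies.
\end{proof}

Two cases show what is gained.
\begin{itemize}[leftmargin=*]
\item \textbf{The same rate from smaller sets.} The results of \citet{sachs2023} give $\gen\lesssim L\eta+b\sqrt{(h+u)/n}$ when $\eta$ is deterministic and one set satisfying \eqref{eq:fractalcond} contains all of $\out_{[n]}$. Theorem~\ref{thm:fractal} gives the same rate as soon as $k\ge\sqrt{n(h+u)}$. The dimension is then measured on the outputs of $2^k$ samples at a time, instead of $2^n$.
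\item \textbf{No ghost sample for empirical risk minimization.} If $\cA$ minimizes the empirical risk over $\Theta$, then every $\out_J$ with $|J|=k$ lies in
\[
\big\{\theta\in\Theta:\ \hat R(\theta,S^n)\le\hat R(\est,S^n)+2bk/n\big\},
\]
because $k$ replacements change each empirical risk by at most $bk/n$. It is enough to cover this one set, which depends on the training sample only. Sets of near-minimizers are familiar from localized excess risk bounds \citep{koltchinskii2006}.
\end{itemize}

\subsection{Generalization for stable algorithms}

Let $\beta_k$ be the largest change in $\ell(\cA(S^n),z)$, over all samples and all $z$, when at most $k$ training points are replaced. Then $\ARC_k\le\beta_k/2$ and $\omega_k\le2\beta_k$, so \eqref{eq:data} gives
\[
\gen\le16\beta_k\Big(1+\frac{2u}{k}\Big)+4b\sqrt{\frac un}
\]
with probability at least $1-\delta$. For $k=1$ this is \eqref{eq:stab}. For $k=\lceil u\rceil\le n$ the stability term is at most $48\beta_k$, and $\beta_k\le k\beta_1$.

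In the other direction, the proof of Lemma~\ref{lem:self} shows that resampling $k$ training points changes the loss at an independent test point by at most $6\sqrt k\,r_k$, almost surely. So small blockwise ARC implies a form of stability. Inserting this value into \eqref{eq:stab} would give $\sqrt k\,r_ku$, which is larger than the corresponding term of \eqref{eq:main} by a factor of order $k$.

\subsection{Generalization for selection by a margin}\label{sec:margin}

Let $\cD$ be uniform on $\{-1,+1\}^M$ with $M\ge2$. Let $\Theta=[M]\times[0,b]$ and
\[
\ell((a,w),z)=\tfrac12(b-wz_a)\in[0,b].
\]
The score of feature $a$ is $X_a=\sum_iZ_{i,a}$. Let $\hat a$ be the first feature with the largest score, and let $g$ be the margin between the two largest scores. Fix a function $\varphi:[0,\infty)\to[0,b]$ that vanishes on $[0,4k]$ and satisfies $|\varphi(t)-\varphi(t')|\le H$ whenever $|t-t'|\le4k$. The algorithm returns $(\hat a,\varphi(g))$. Then
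\begin{equation}\label{eq:margin}
\gen=\frac{\varphi(g)X_{\hat a}}{2n}\qquad\text{and}\qquad\ARC_k\le\frac{H}{4\sqrt k}.
\end{equation}
To see the inequality, note that $k$ replacements change each score by at most $2k$, and hence $g$ by at most $4k$. If all outputs in $\out_J$ have $w=0$, their losses coincide. Otherwise one of the samples has $g>4k$, so all outputs in $\out_J$ share the same $\hat a$, and their weights lie in an interval of length $H$. Their Rademacher complexity is then at most $\frac{H}{4k}\E|\sum_{i\in J}\eps_i|\le H/(4\sqrt k)$.

These algorithms also drive the proof of Theorem~\ref{thm:lower}. The idea of rewarding an unusually large Rademacher feature comes from the lower bound for uniform stability of \citet{dewasurendra2026}. The margin test is in the spirit of propose-test-release \citep{dwork2009}.

\begin{proposition}\label{prop:sep}
Take $b=1$, $k=\lceil\sqrt n\rceil$, $M=\lfloor e^{n/200}\rfloor$ and $\varphi(t)=\ind{t>4k}$. For all large $n$,
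\[
\beta_1\ge\tfrac12,\qquad r_n\ge\E\Rad(\out_{[n]},S_+)\ge\tfrac1{200},\qquad r_k\le\tfrac14n^{-1/4},\qquad\ARC_{k,2}=0.
\]
\end{proposition}

The proof is in Appendix~\ref{app:sep}. At fixed confidence, neither \eqref{eq:arc} nor \eqref{eq:stab} tends to zero for this algorithm. Theorem~\ref{thm:main} gives $O(n^{-1/4})$ and Theorem~\ref{thm:data} gives $O(n^{-1/2})$.

\section{Conclusion and Future Work}

We determined the worst-case generalization error under a bound on the blockwise ARC, for every block size. The ARC bound and the optimal stability bound are the two ends of this result, and the form of the ARC bound survives down to blocks of size $\min\{u^2,\sqrt{nu}\}$.

Two questions remain open here. Our complexity takes a maximum over all blocks, and it would be useful to know the sharp bound when only a few random blocks are inspected. It would also be of interest to estimate $\ARC_{k,N}$ for gradient methods on non-convex losses, where a small change of the data can move the output to a different basin.

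\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Sums of maximized likelihoods}

The next lemma is a version of Proposition~2.4 of \citet{augeri2021}, and bounds of this kind go back to \citet{opper1999}. We do not claim it as new, but we prove it in the form that we need.

\begin{lemma}\label{lem:sht}
Let $\rho_1,\dots,\rho_m:\reals\to(0,1)$ be such that all $\log\rho_i$ and $\log(1-\rho_i)$ are $\Lambda$-Lipschitz. For every finite non-empty $T\subset\reals^m$,
\[
\sum_{I\subseteq[m]}\max_{x\in T}\prod_{i\in I}\rho_i(x_i)\prod_{i\in[m]\setminus I}(1-\rho_i(x_i))\le\exp\Big(\Lambda\,\E_\eps\max_{x\in T}\sum_{i=1}^m\eps_ix_i\Big).
\]
\end{lemma}

\begin{proof}
We first show that, for every $j$ and every $c:T\to\reals$,
\begin{equation}\label{eq:one}
\log\Big(\max_xe^{c(x)}\rho_j(x_j)+\max_xe^{c(x)}(1-\rho_j(x_j))\Big)\le\E_{\eps_j}\max_x\big(c(x)+\Lambda\eps_jx_j\big).
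\end{equation}
Let $x$ and $y$ attain the two maxima on the left. Put $\bar c=(c(x)+c(y))/2$, $t_0=c(x)-c(y)$ and $t_1=\max\{|t_0|,\Lambda|x_j-y_j|\}$. The left side is $\bar c+\log\chi(t_0)$, where
\[
\chi(t)=\rho_j(x_j)e^{t/2}+(1-\rho_j(y_j))e^{-t/2}.
\]
The Lipschitz conditions give $1-\rho_j(y_j)\le e^{t_1}(1-\rho_j(x_j))$ and $\rho_j(x_j)\le e^{t_1}\rho_j(y_j)$. Hence $\chi(\pm t_1)\le e^{t_1/2}$, and $\chi(t_0)\le e^{t_1/2}$ by convexity. Restricting the maximum on the right of \eqref{eq:one} to $\{x,y\}$ gives $\bar c+\frac12\E|t_0+\Lambda\eps_j(x_j-y_j)|=\bar c+t_1/2$. This proves \eqref{eq:one}.

For $0\le j\le m$ define
\[
\Phi_j(c)=\log\sum_{I\subseteq[j]}\max_{x\in T}e^{c(x)}\prod_{i\in I}\rho_i(x_i)\prod_{i\in[j]\setminus I}(1-\rho_i(x_i)).
\]
For each $I\subseteq[j-1]$, apply \eqref{eq:one} to the two terms indexed by $I$ and $I\cup\{j\}$, absorbing the first $j-1$ factors into $c$. Summing over $I$ with the Cauchy--Schwarz inequality gives
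\[
\Phi_j(c)\le\tfrac12\Phi_{j-1}(c+\Lambda x_j)+\tfrac12\Phi_{j-1}(c-\Lambda x_j).
\]
Since $\Phi_0(c)=\max_xc(x)$, iterating from $\Phi_m(0)$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Put $\alpha=k/(16n)\le1/16$, so that $\lambda\omega\le\alpha$. Define
\[
a_i(\sigma)=\begin{cases}\lambda f_i(\sigma),&i\notin B(\sigma),\\-\lambda b\sigma_i,&i\in B(\sigma),\end{cases}
\qquad w_i(\sigma)=1+\sigma_ia_i(\sigma),\qquad\mu(\sigma)=\prod_{i=1}^n\frac{w_i(\sigma)}{2}.
\]
Then $|a_i(\sigma)|\le\lambda b\le1/4$ and $w_i(\sigma)\ge3/4$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/4$,
\begin{equation}\label{eq:mu}
2^n\mu(\sigma)\ge\exp\Big(\sum_i\big(\lambda\sigma_if_i(\sigma)-\lambda^2f_i(\sigma)^2\big)-3\lambda bs\Big).
\end{equation}

\paragraph{Step 1: a second moment inequality}
Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[-1,1]$, and let $\zeta_i(a)=\sign(a-\xi_i)\ind{|\xi_i|\le1-2\alpha}$. For $|a|,|a'|\le1/4$,
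\[
\E\zeta_i(a)=a,\qquad\E[\zeta_i(a)\zeta_i(a')]=1-2\alpha-|a-a'|.
\]
Expanding the product therefore gives
\begin{equation}\label{eq:pair}
\E\Big[\frac{1+\sigma_i\zeta_i(a)}2\cdot\frac{1-\sigma_i\zeta_i(a')}2\Big]=\frac{\alpha+(\sigma_i(a-a'))_+}{2}.
\end{equation}
With a plus sign in the second factor, the expectation is $(1+\sigma_ia)/2$ minus \eqref{eq:pair}. Both expectations are non-negative.

Let $\psi_\sigma=\prod_i\frac12\big(1+\sigma_i\zeta_i(a_i(\sigma))\big)\ge0$. By independence, $\E\psi_\sigma=\mu(\sigma)$ and $\E[\psi_\sigma\psi_{\sigma^I}]=\mu(\sigma)P_\sigma(I)$, where
\[
P_\sigma(I)=\prod_{i\in I}\pi_i\prod_{i\notin I}(1-\pi_i),\qquad
\pi_i=\frac{\alpha+\big(\sigma_i(a_i(\sigma)-a_i(\sigma^I))\big)_+}{w_i(\sigma)}\in[0,1].
\]
Note that $\pi_i$ depends on $\sigma$ and $I$. Let $\Xi(\sigma)=\sum_IP_\sigma(I)$, which is positive because $\E\psi_\sigma^2>0$. Let $Q=\sum_\sigma\mu(\sigma)/\Xi(\sigma)$. We argue as in Selberg's generalization of Bessel's inequality. By Jensen's inequality, and then by $xy\le(x^2+y^2)/2$ and symmetry,
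\[
Q^2\le\sum_{\sigma,\tau}\frac{\E[\psi_\sigma\psi_\tau]}{\Xi(\sigma)\Xi(\tau)}\le\sum_\sigma\frac{\sum_\tau\E[\psi_\sigma\psi_\tau]}{\Xi(\sigma)^2}=Q.
\]
Thus $Q\le1$. In view of \eqref{eq:mu}, it remains to prove that for every $\sigma$,
\begin{equation}\label{eq:xi}
\Xi(\sigma)\le4N\exp\big(16\lambda nW(\sigma)+ks/n\big).
\end{equation}

Fix $\sigma$. Given $I$, call $i$ exceptional if $i\in B(\sigma)\cup B(\sigma^I)$. For $i\in I$ and $\tau=\sigma^I$ we have $\sigma_i(a_i(\sigma)-a_i(\tau))=\sigma_ia_i(\sigma)+\tau_ia_i(\tau)$. If $i$ is exceptional, one of these two terms equals $-\lambda b$ and the other is at most $\lambda b$. Hence
\begin{equation}\label{eq:exc}
\pi_i=\alpha/w_i(\sigma)\qquad\text{for exceptional }i\in I.
\end{equation}

\paragraph{Step 2: distant pairs}
Let $|I|=m>k$. By (a) and \eqref{eq:exc}, every $i\in I$ satisfies
\[
\pi_i\le\tfrac43\alpha\big(1+\lceil m/k\rceil\big)\le\frac{4\alpha m}{k}=\frac{m}{4n}.
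\]
Using $\binom nm\le(en/m)^m$, we obtain
\begin{equation}\label{eq:far}
\sum_{|I|>k}P_\sigma(I)\le\sum_{m\ge2}(e/4)^m\le2.
\end{equation}

\paragraph{Step 3: close pairs}
Define
\[
q_i=\frac{3\alpha}{w_i(\sigma)}\le4\alpha,\qquad
\rho_i(t)=\frac13+\frac{\min\{\alpha,\ \lambda(\sigma_i(f_i(\sigma)-t))_+\}}{3\alpha}\in\Big[\frac13,\frac23\Big].
\]
Neither depends on $I$. The functions $\log\rho_i$ and $\log(1-\rho_i)$ are $(\lambda/\alpha)$-Lipschitz.

Let $|I|\le k$, and write $\bar\pi_i=q_i\rho_i(f_i(\sigma^I))\le8\alpha/3\le1/6$. We compare $\pi_i$ with $\bar\pi_i$.
\begin{itemize}[itemsep=0pt,leftmargin=*]
\item If $i\in I$, then $\pi_i\le\bar\pi_i$, by (a) and \eqref{eq:exc}.
\item If $i\notin I$ is not exceptional, then $\pi_i\ge\bar\pi_i$ by definition, so $1-\pi_i\le1-\bar\pi_i$.
\item If $i\notin I$ is exceptional, then $1-\pi_i\le1\le e^{4\alpha}(1-\bar\pi_i)$. There are at most $2s$ such $i$.
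\end{itemize}
Since $8\alpha s\le ks/n$, it follows that $P_\sigma(I)\le e^{ks/n}\prod_{i\in I}\bar\pi_i\prod_{i\notin I}(1-\bar\pi_i)$.

Let $J$ be a random set that contains each $i$ independently with probability $q_i$. For every fixed $I$,
\[
\prod_{i\in I}\bar\pi_i\prod_{i\notin I}(1-\bar\pi_i)=\E_J\Big[\ind{I\subseteq J}\prod_{i\in I}\rho_i(f_i(\sigma^I))\prod_{i\in J\setminus I}\big(1-\rho_i(f_i(\sigma^I))\big)\Big].
\]
Summing over $I$ gives $\sum_{|I|\le k}P_\sigma(I)\le e^{ks/n}\,\E_J\Sigma(J)$, where
\[
\Sigma(J)=\sum_{I\subseteq J}\prod_{i\in I}\rho_i(f_i(\sigma^I))\prod_{i\in J\setminus I}\big(1-\rho_i(f_i(\sigma^I))\big).
\]

If $|J|\le k$, extend $J$ to a block $J'$ of size $k$ and take the sets $T$ that (b) provides for $J'$. By Jensen's inequality, dropping the coordinates in $J'\setminus J$ does not increase their Rademacher averages. Every $f(\sigma^I)$ with $I\subseteq J$ lies in one of these sets. Applying Lemma~\ref{lem:sht} to each of them gives
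\[
\Sigma(J)\le N\exp\big(\lambda kW(\sigma)/\alpha\big)=Ne^{16\lambda nW(\sigma)}.
\]
If $|J|>k$, then $\Sigma(J)\le2^{|J|}(2/3)^{|J|}\le3^{-k}4^{|J|}$. Moreover,
\[
3^{-k}\,\E4^{|J|}=3^{-k}\prod_i(1+3q_i)\le3^{-k}e^{3k/4}\le1.
\]
Together with \eqref{eq:far}, this gives $\Xi(\sigma)\le2+e^{ks/n}\big(1+Ne^{16\lambda nW(\sigma)}\big)$, which implies \eqref{eq:xi}. \qed

\subsection{Proof of Theorem~\ref{thm:data}}

Given the supersample, let $f_i(\sigma)=\ell(\theta_\sigma,Z_i^{-1})-\ell(\theta_\sigma,Z_i^{+1})\in[-b,b]$. Condition (b) of Lemma~\ref{lem:key} holds with $W(\sigma)=2\,\ARC_{k,N}(U_\sigma)$. Indeed, the set $\out_J$ of the supersample $U_\sigma$ is $\{\theta_{\sigma^I}:I\subseteq J\}$. For any piece $F$ of it, the symmetry of the signs gives
\begin{align*}
\E_\eps\max_{\theta\in F}\sum_{i\in J}\eps_i\big(\ell(\theta,Z_i^{-1})-\ell(\theta,Z_i^{+1})\big)
&=\E_\eps\max_{\theta\in F}\sum_{i\in J}\eps_i\big(\ell(\theta,Z_i^{-\sigma_i})-\ell(\theta,Z_i^{\sigma_i})\big)\\
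&\le k\Rad(F,(Z_i^{-\sigma_i})_{i\in J})+k\Rad(F,(Z_i^{\sigma_i})_{i\in J}).
\end{align*}

Suppose that condition (a) holds almost surely with deterministic $\omega$ and $s$, and fix an admissible $\lambda$. Let $Y_i=\ell(\est,Z_i^{-1})-\ell(\est,Z_i^{+1})$ and
\[
\Psi(U)=\sum_i(\lambda Y_i-\lambda^2Y_i^2)-32\lambda n\,\ARC_{k,N}(U).
\]
The exponent in Lemma~\ref{lem:key} equals $\Psi(U_\sigma)$, and $U_\sigma$ has the law of $U$. By the conditional Jensen inequality,
\[
\E\exp\big(\E[\Psi(U)\mid S^n]\big)\le\E e^{\Psi(U)}\le4Ne^{3\lambda bs+ks/n}.
\]
We have $\E[\sum_iY_i\mid S^n]=n\,\gen$. Put $V=\frac1n\sum_i\E[Y_i^2\mid S^n]\le b^2$. Markov's inequality shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\gen\le32\,\E[\ARC_{k,N}\mid S^n]+\lambda V+\frac{v+ks/n}{\lambda n}+\frac{3bs}{n}.
\end{equation}

Splitting $I$ into $\lceil|I|/k\rceil$ sets of size at most $k$ shows that (a) holds with $\omega=\omega_k$ and $s=0$. If $v>n/16$, then \eqref{eq:data} follows from $\gen\le b$. Otherwise take
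\begin{equation}\label{eq:lambda}
\lambda=\min\Big\{\frac1b\sqrt{\frac vn},\ \frac{k}{16n\omega}\Big\},
\end{equation}
with the convention $k/0=\infty$. This value is admissible, and it satisfies $\lambda V\le b\sqrt{v/n}$ and $v/(\lambda n)\le b\sqrt{v/n}+16\omega v/k$. This proves \eqref{eq:data}.

If $\ell\in[0,b]$, then $V\le b(R(\est)+\hat R(\est,S^n))$. Taking $\lambda=\min\{1/(4b),k/(16n\omega_k)\}$ in \eqref{eq:master} gives
\[
\tfrac34R(\est)\le\tfrac54\hat R(\est,S^n)+32\,\E[\ARC_{k,N}\mid S^n]+\Big(\frac{4b}{n}+\frac{16\omega_k}{k}\Big)v,
\]
which implies \eqref{eq:fast}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $r_k<\infty$. We keep the function $f$ from the previous proof.

\begin{lemma}\label{lem:self}
Almost surely, $f$ satisfies condition (a) of Lemma~\ref{lem:key} with $\omega=30\sqrt k\,r_k$ and $s=k$.
\end{lemma}

\begin{proof}
Put $d=3\sqrt k\,r_k$, so that $3kr_k=\sqrt k\,d$. There are finitely many choices of signs and index sets below, so the almost sure statements hold for all of them at once.

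\emph{Ghost points.} We claim that almost surely
\begin{equation}\label{eq:ghost}
|\ell(\theta_\sigma,Z_i^{-\sigma_i})-\ell(\theta_{\sigma^I},Z_i^{-\sigma_i})|\le2d\qquad\text{for all }\sigma,\ |I|\le k,\ i\notin I.
\end{equation}
Choose $J\supseteq I$ with $|J|=k$, and draw a third independent sample $\tilde S=(\tilde Z_1,\dots,\tilde Z_n)$. Replacing the block $J$ by $(\tilde Z_j)_{j\in J}$ turns $S_\sigma$ and $S_{\sigma^I}$ into the same sample. Let $\tilde\theta$ be the output on that sample. Both $(S_\sigma,\tilde S)$ and $(S_{\sigma^I},\tilde S)$ have the law of $U$. So \eqref{eq:khin} gives, almost surely,
\[
\sum_{j\in J}\big(\ell(\theta,\tilde Z_j)-\ell(\tilde\theta,\tilde Z_j)\big)^2\le kd^2\qquad\text{for }\theta\in\{\theta_\sigma,\theta_{\sigma^I}\}.
\]
Let $\gamma=\ell(\theta_\sigma,\cdot)-\ell(\theta_{\sigma^I},\cdot)$. By the triangle inequality, $\sum_{j\in J}\gamma(\tilde Z_j)^2\le4kd^2$ almost surely. Given $U$, the probability that $|\gamma(\tilde Z_j)|>2d$ for all $j\in J$ is $\cD(|\gamma|>2d)^k$. Hence $\cD(|\gamma|>2d)=0$ almost surely. For $i\notin I$, the point $Z_i^{-\sigma_i}$ is independent of $(S_\sigma,S_{\sigma^I})$, and this pair determines $\gamma$. This proves \eqref{eq:ghost}.

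\emph{Training points.} Define
\[
B(\sigma)=\big\{i:\ |\ell(\theta_\sigma,Z_i^{\sigma_i})-\ell(\theta_{\sigma^{\{i\}}},Z_i^{\sigma_i})|>3d\big\}.
\]
Suppose that $B(\sigma)$ contains a set $J$ of size $k$. For $i\in J$, apply \eqref{eq:ghost} to the sign vector $\sigma^{\{i\}}$ and the set $J\setminus\{i\}$. This shows that $|\ell(\theta_\sigma,Z_i^{\sigma_i})-\ell(\theta_{\sigma^J},Z_i^{\sigma_i})|>d$ for all $i\in J$. By \eqref{eq:khin}, this forces $\ARC_k(U_\sigma)>r_k$. Thus $|B(\sigma)|<k$ almost surely.

\emph{Conclusion.} Let $\tau=\sigma^I$ and $i\in I\setminus(B(\sigma)\cup B(\tau))$. Move from $\sigma$ to $\tau$ by first reversing coordinate $i$, and then reversing the rest of $I$ in groups of at most $k$. After the first move, $Z_i^{\sigma_i}$ is a ghost point. Therefore
\[
|\ell(\theta_\sigma,Z_i^{\sigma_i})-\ell(\theta_\tau,Z_i^{\sigma_i})|\le3d+2d\lceil(|I|-1)/k\rceil\le5d\lceil|I|/k\rceil.
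\]
Exchanging the roles of $\sigma$ and $\tau$ gives the same bound at $Z_i^{\tau_i}=Z_i^{-\sigma_i}$. Adding the two bounds gives $|f_i(\sigma)-f_i(\tau)|\le10d\lceil|I|/k\rceil$.
\end{proof}

We now take $N=1$, so that $v=u$. We may assume $u\le n/16$, since otherwise \eqref{eq:main} follows from $\gen\le b$. From \eqref{eq:data} and $\omega_k\le2b$, with probability at least $1-\delta$,
\[
\gen\le32r_k+32b\frac uk+4b\sqrt{\frac un}.
\]
This implies \eqref{eq:main} if $b\le30\sqrt k\,r_k$. It also does so if $k\ge\sqrt{nu}$, because then $u/k\le\sqrt{u/n}$.

In the remaining case $k<\sqrt{nu}$, so $k^2/n\le u$ and $k/n\le\sqrt{u/n}$. Use \eqref{eq:master} with $\omega$ and $s$ from Lemma~\ref{lem:self} and $\lambda$ from \eqref{eq:lambda}. With probability at least $1-\delta$,
\[
\gen\le32r_k+\lambda b^2+\frac{2u}{\lambda n}+3b\sqrt{\frac un}\le32r_k+32\,\omega\frac uk+6b\sqrt{\frac un}.
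\]
This again implies \eqref{eq:main}. The case distinction is deterministic, so no union bound is needed. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $X$ be a sum of $n$ independent uniform signs, and let $G(x)=\Pr(X\ge x)$. We will use that
\begin{equation}\label{eq:anti}
G\big(\sqrt{jn/8}\big)>e^{-3j}\qquad\text{for all }j\in[n].
\end{equation}
To see this, split the signs into $j$ groups, each of size at least $n/(2j)$. By the Paley--Zygmund inequality and symmetry, a sum of $n'$ signs is at least $\sqrt{n'}/2$ with probability at least $3/32>e^{-3}$. If this happens in every group, then $X\ge\sqrt{jn/8}$.

Put $p=\log(1/\delta)\ge3$ and $H=\min\{b,\sqrt k\,r\}$. Since $u\le2p$, the minimum in the theorem is at most $2(E_1+E_2+E_3)$, where
\[
E_1=\min\{b,r\},\qquad E_2=b\min\{1,\sqrt{p/n}\},\qquad E_3=\min\{b,Hp/k\}.
\]
For each of the three terms, we give a problem with $\ARC_k\le r$ in which $\gen$ is at least a constant multiple of that term, with probability greater than $\delta$. The problem for the largest term then proves the theorem.

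\paragraph{The term $E_1$}
Let $\cD$ be uniform on $[0,1]$, and let the algorithm return its sample. Let $\ell(\theta,z)=0$ if $z$ is an entry of $\theta$, and $\ell(\theta,z)=E_1$ otherwise. Then $\ARC_k\le E_1/2$ and $\gen=E_1$.

\paragraph{The term $E_2$}
In the setting of Section~\ref{sec:margin}, let the algorithm always return $(1,b)$. Then $\ARC_k=0$ and $\gen=bX_1/(2n)$. Apply \eqref{eq:anti} with $j=\min\{n,\lfloor p/3\rfloor\}\ge\min\{n,p\}/6$. This gives $\gen\ge E_2/14$ with probability greater than $\delta$.

\paragraph{The term $E_3$}
Let $m=\max\{k,p\}$. Since $H\le b$, we have $E_3=\min\{bp/m,Hp/k\}$. If $m\ge\sqrt{np}/768$, then $E_3\le768E_2$ and the previous problem suffices. Assume therefore that $m<\sqrt{np}/768$, and put
\[
t=\frac{p}{768m},\qquad j=\lfloor nt^2\rfloor,\qquad y=\sqrt{jn/8}.
\]
Then $t<1$ and $nt^2>p$, so $j\in[n]$ and $j\ge nt^2/2$. Hence $y\ge nt/4\ge192m$. Let $q=\lfloor y/(16m)\rfloor$, which satisfies $q\ge y/(32m)\ge nt/(128m)$.

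Consider the points $x_l=y/2+8ml$ for $0\le l\le q$. They are all at most $y$. By \eqref{eq:anti}, the product of the $q$ ratios $G(x_{l+1})/G(x_l)$ is at least $G(y)\ge e^{-3j}$. So there is a point $x\ge y/2\ge nt/8$ with $G(x)>0$ and
\[
\frac{G(x+8m)}{G(x)}\ge e^{-3j/q}\ge e^{-384tm}=e^{-p/2}.
\]

Use the algorithm of Section~\ref{sec:margin} with
\[
M=\lceil1/G(x)\rceil,\qquad\varphi(g)=\min\Big\{b,\ \frac{H(g-4k)_+}{4k}\Big\}.
\]
Since $x>0$, we have $G(x)\le1/2$ and $M\ge2$. By \eqref{eq:margin}, $\ARC_k\le r$. The scores are independent copies of $X$. The probability that one score is at least $x+8m$ and all others are below $x$ is
\[
M\,G(x+8m)\,(1-G(x))^{M-1}\ge e^{-p/2}(1-G(x))^{1/G(x)}\ge\tfrac14e^{-p/2}>e^{-p},
\]
where the last step uses $p\ge3$. On this event $g\ge8m$, so $\varphi(g)\ge\min\{b,Hm/k\}$. Also $X_{\hat a}\ge nt/8$. By \eqref{eq:margin},
\[
\gen\ge\frac t{16}\min\Big\{b,\frac{Hm}{k}\Big\}=\frac{E_3}{12288}.
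\]
This completes the proof. \qed

\section{Proofs from Section~\ref{sec:margin}}\label{app:sep}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
The bound on $r_k$ is \eqref{eq:margin} with $H=1$. The argument for \eqref{eq:margin} also shows that the outputs in any $\out_J$ with $|J|=k$ have at most two distinct loss functions. Hence $\ARC_{k,2}=0$.

There is a sample with $g=0$, and for large $n$ there is one with $g=2n>4k$. Along a path of single replacements between them, some step changes the weight from $0$ to $1$. That step changes the loss by $1/2$, so $\beta_1\ge1/2$.

It remains to bound the ARC from below. For each feature $a$, choose $\sigma(a)$ so that it selects from every pair a point whose $a$-th coordinate is largest, taking $+1$ in case of a tie. This choice depends only on the $a$-th coordinates. On $S_{\sigma(a)}$, the score of $a$ is a sum of $n$ independent signs with mean $1/2$ each. Every other score is a sum of $n$ independent uniform signs. By Hoeffding's inequality, outside an event of probability at most $Me^{-n/128}+M^2e^{-n/32}\to0$, the following holds for every $a$: on $S_{\sigma(a)}$ the score of $a$ exceeds $3n/8$, and all other scores are below $n/4$.

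For large $n$ we have $n/8>4k$, so in that case $\out_{[n]}$ contains $(a,1)$ for every $a\in[M]$. As Rademacher complexities here lie in $[0,1/2]$,
\[
\E\Rad(\out_{[n]},S_+)\ge\frac1{2n}\,\E\max_{a\le M}X_a-o(1).
\]
Take $j=\lfloor n/1000\rfloor$ in \eqref{eq:anti}. The probability that $\max_aX_a<\sqrt{jn/8}$ is at most $\exp(-Me^{-3j})\to0$, and always $\max_aX_a\ge-n$. So the right side above is at least $1/(2\sqrt{8000})-o(1)$, which exceeds $1/200$ for large $n$.
\end{proof}

\end{document}
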